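# Unique Optima of the Delsarte Linear Program at Fixed Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each fixed minimal distance $d\ge3$, we determine whether the Delsarte linear program for binary codes has a unique optimum for almost all block lengths, in the sense of natural density. It does exactly when $d\equiv0,3,4,6,7\pmod 8$. In the other cases, uniqueness fails on a set of lengths of positive lower density. For fixed $d$ and large length, we also locate the dual support of every optimum and prove that the optimal value is asymptotic to the Hamming bound. For even $d$ and every length $n\ge d$, we show that all optima are even and that the dual optimum is unique only when $n=d=2$. For fixed odd $d\ge3$, the dual optimum fails to be unique on a set of lengths of positive lower density.

## 1. Introduction

A binary code protects information against noise by keeping its words far apart. The basic problem is to find the largest size of a code $\mathcal C\subseteq\mathbb F_2^n$ whose distinct words differ in at least $d$ positions. Let $A_i$ be the average number of codewords at distance $i$ from a codeword, and let
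$$K_j(i;n)=\sum_k(-1)^k\binom ik\binom{n-i}{j-k}$$
be the *Krawtchouk polynomial*. Delsarte [4] showed that $A=(A_0,\dots,A_n)$ is feasible for the $(n,d)$ *Delsarte linear program*
$$\begin{aligned}\max\quad&|A|=\textstyle\sum_iA_i\\ \text{such that}\quad&\textstyle\sum_iA_iK_j(i;n)\ge0\quad\text{for all }j,\\ &A_0=1,\quad A_1=\dots=A_{d-1}=0,\quad A_i\ge0\quad\text{for all }i.\end{aligned}$$
Its optimal value therefore bounds $|\mathcal C|$. Following Cohn and Zhao [3], we call its feasible points *quasicodes*. A quasicode is *even* if $A_i=0$ for all odd $i$. The dual program is
$$\begin{aligned}\min\quad&\textstyle\sum_jc_j\binom nj\\ \text{such that}\quad&\textstyle\sum_jc_jK_j(i;n)\le0\quad\text{for all }i\ge d,\\ &c_0=1,\quad c_j\ge0\quad\text{for all }j.\end{aligned}$$

When the optimum is unique, it prescribes the distance distribution of any code meeting the bound. Li [9] proved uniqueness for $d\le2$ and for $d>n/2$. He found by computer that the only failures with $n\le23$ are $(17,5)$, $(21,5)$ and $(23,5)$, and asked for which $(n,d)$ the program and its dual have unique optima [9, Question 3.9].

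Our main result, Theorems 5.1 and 6.1, decides for every fixed $d\ge3$ whether the optimum is unique for *almost all* $n$, meaning outside a set of natural density zero. The answer is in the following table, where "fails" means that there are multiple optima for a set of $n$ of positive lower density.

| $d\bmod 8$ | $n$ even | $n$ odd |
|---|---|---|
| $0,3,4,6,7$ | almost always unique | almost always unique |
| $2,5$ | almost always unique | fails |
| $1$ | fails | fails |

In particular, there are infinitely many failures at Li's distance $d=5$. Failures also occur at even distances, such as $d=10$.

For the dual program, Li treated $d\in\{1,2,n-1,n\}$. We settle every even $d$ at every length: the dual optimum is unique only for $n=d=2$. The same argument shows that every optimum at even distance is even, where Li had shown that some optimum is. For each fixed odd $d\ge3$, we show that the dual has multiple optima for a set of $n$ of positive lower density.

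Earlier work at fixed distance concerns the optimal value. Best and Brouwer [2] treated $d=3,4$. Roos and de Vroedt [12] gave dual solutions for $d=6$, and Liu [10] recently found the exact value for $d=6$ and even $n\ge18$. In the different regime where $d/n$ is fixed, Salmon [13] determined the exponential rate. We show that for every fixed $d\geq 3$ the value is $1+O(1/n)$ times the Hamming bound, taken at $(n-1,d-1)$ when $d$ is even.

Several of our tools have precedents. The use of quadrature in this program goes back to Levenshtein [8], and Bannai [1] used Hermite zeros to study perfect codes. The dual solutions in Section 6 generalize those of Roos and de Vroedt, and the estimate ending the proof of Theorem 4.2 is used for $d=6$ in [10].

In Section 2, we collect facts about Krawtchouk and Hermite polynomials. In Section 3, we reduce the problem to even quasicodes. In Section 4, we show that the dual support of an optimum consists of small clusters near rescaled Hermite zeros. In Section 5, we deduce uniqueness from the arithmetic of these zeros and a determinant computation. In Section 6, we construct multiple optima in the remaining cases.

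## 2. Preliminaries of the Krawtchouk and Hermite polynomials

At length $N$ we use the variable $t=N-2j$. Let $X_N=\{N,N-2,\dots,-N\}$ and $X=X_N\setminus\{\pm N\}$. Call $\chi(t)=(-1)^{(N-t)/2}$ the *color* of $t$. Write $K_k(t)$ or $K^N_k(t)$ for $K_k((N-t)/2;N)$. This is a polynomial in $t$ and $N$, and
$$\sum_kK_k(t)z^k=(1-z)^{(N-t)/2}(1+z)^{(N+t)/2}.$$
Let $\mathbb E$ be the mean on $X_N$ with weights $2^{-N}\binom Nj$.

**Lemma 2.1** (see [11, Ch. 5]). *On $X_N$ we have $K_k(N)=\binom Nk$, $K_k(-t)=(-1)^kK_k(t)$, $K_{N-k}=\chi K_k$, $\mathbb E(K_jK_k)=\binom Nk\delta_{jk}$, and*
$$tK_k=(k+1)K_{k+1}+(N-k+1)K_{k-1}.$$

A *measure* is a finitely supported real function $t\mapsto\mu_t$, and we write $\mu[g]=\sum_t\mu_tg(t)$. The *dual distribution* of a quasicode $A$ of length $N$ is the nonnegative measure $B_{N-2j}=|A|^{-1}\sum_iA_iK_j(i;N)$. It satisfies
$$B_N=1,\qquad B[K_i]=2^NA_i/|A|.\tag{1}$$
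After rescaling, a dual solution is a function $F=\sum_iF_iK_i\ge0$ on $X_N$ with $F_0=1$ and $F_i\le0$ for $i\ge d$. One maximizes $F(N)$, and the maximum is $2^N/|A|$ for optimal $A$.

Let $\gamma$ be the mean under the standard normal distribution. The monic Hermite polynomials $h_k$ satisfy
$$xh_k=h_{k+1}+kh_{k-1},\quad h_k'=kh_{k-1},\quad\gamma(h_jh_k)=k!\,\delta_{jk},\quad\gamma(g'h_k)=\gamma(gh_{k+1}).$$
Fix $e\ge1$, and put $p=h_e$ and $m=\lfloor e/2\rfloor$. Denote the zeros of $p$ by $x_b$, where $0<x_1<\dots<x_m$, $x_{-b}=-x_b$, and $x_0=0$ is present only for odd $e$. Put $g_b=p/(x-x_b)$.

**Lemma 2.2** (see [14]).

1. *If $\deg g<2e$, then $\gamma(g)=\sum_bw_bg(x_b)$, where $w_b=e!/p'(x_b)^2$.*
2. *Let $r\le e$, $U=(e+r-k)/2$ and $V=(r+k-e)/2$. If $U,V$ are nonnegative integers, then*
$$\gamma(ph_rh_k)=\frac{e!\,r!\,k!}{U!\,V!\,(V+e-r)!}.$$
*Otherwise $\gamma(ph_rh_k)=0$.*

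Put $\eta=N^{-1/2}$ and $\xi_b=x_b\sqrt N$. We regard polynomials in $x$ as functions on $X_N$ through $x=\eta t$. Estimates for polynomials refer to their coefficients in $x$, and implied constants may depend on $e$. Comparing recurrences gives, for fixed $k$,
$$H_k:=k!\,\eta^kK_k=h_k+O(\eta^2).$$
Hence $\mathbb E=\gamma+O(\eta^2)$ on polynomials of bounded degree.

## 3. Reduction to even quasicodes

In this section $d$ is even and $N\ge d$ is arbitrary. A quasicode is even exactly when $B_t=B_{-t}$ for all $t$. For an even quasicode, let $\mu$ be the restriction of $B/2$ to $X$, and let $M=2^{N-1}/|A|=1+\mu[1]$. By (1),
$$MA_i=\binom Ni+\mu[K_i]\qquad(i\text{ even}).\tag{2}$$
The *even program* minimizes $M$ over symmetric measures $\mu\ge0$ on $X$, subject to (2) being zero for $0<i<d$ and nonnegative for $i\ge d$. Let $M^*$ be its value.

We call the dual solutions of the even program *certificates*. They are the even functions $f=\sum f_iK_i$ with $f_0=1$, $f_i\le0$ for $i\ge d$, and $f\ge0$ on $X$. The maximum of $f(N)$ over certificates is $M^*$.

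**Theorem 3.1.** *Let $d$ be even and $2\le d\le N$. Every optimum of the $(N,d)$ program is even. The dual has a unique optimum if and only if $N=d=2$.*

*Proof.* Let $f$ be an optimal certificate. By the three-term recurrence, $tf$ is a combination of the $K_i$ with odd $i$, and its coefficients are nonpositive for $i>d$. Thus $F=(1+t/N)f$ is a dual solution with $F(N)=2M^*$. An even quasicode attains the corresponding bound, so $F$ is optimal.

Let $A$ be any optimum. By complementary slackness, $f$ vanishes on the support of $B$ in $X$. Together with (1), this gives
$$NM^*(1-B_{-N})=B[tf]\le0.$$
Since $B_{-N}=\sum_i(-1)^iA_i/|A|$, the quasicode $A$ is even.

Now suppose $F$ is the only dual optimum. Every optimum has $A_i=0$ for odd $i$, so strict complementary slackness [5] gives $F_i<0$ for all odd $i\ge d$. If $f(t)>0$ for some $0<t<N$, we could slightly raise $F(t)$ and lower $F(-t)$ by the same amount. This changes only the odd coefficients, so it would give another optimum. Hence $f$ is supported in $\{0,\pm N\}$.

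If $N$ is odd, this forces $f_d>0$, which is impossible. If $N$ is even, it forces $f_i>0$ whenever $4\mid i$, because $K_i(0)>0$ for such $i$. Therefore $d=N$. In that case the dual optimum is unique exactly when $N=2$, by [9, Proposition 3.4]. ∎

We next pass to odd distance. The *extension* of an $(N-1,d-1)$ quasicode $A'$ is the even $(N,d)$ quasicode with $A_i=A'_{i-1}+A'_i$ for even $i$. Let $B'$ be the dual distribution of $A'$, and put $\nu_t=B'_{t-1}$, with $\nu_{-N}=0$. We use the following facts from Li [9, Section 5].

- The two programs have the same value.
- The extension of $A'$ has $B_t=\nu_t+\nu_{-t}$.
- An even $(N,d)$ quasicode $A$ is the extension of its *puncture* $A^\circ$. This quasicode has $\nu^\circ_t=(1+t/N)B_t/2$, and for even $i$ it has $A^\circ_{i-1}=\frac iNA_i$ and $A^\circ_i=(1-\frac iN)A_i$.

Put $L_i=K_i^{N-2}$, with $L_{-1}=0$. On $X$ we have $L_{N-1}=0$ and $L_{N-k-1}=-\chi L_{k-1}$.

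**Lemma 3.2.** *Let $A$ be an optimum of the $(N,d)$ program. More than one $(N-1,d-1)$ optimum extends to $A$ if and only if there is a nonzero antisymmetric measure $D$ on $\operatorname{supp}\mu$ such that $D[L_{i-1}]=0$ for every even $i$ with $A_i=0$.*

*Proof.* If $A'$ extends to $A$, then $D=\nu-\nu^\circ$ is antisymmetric and supported on $\operatorname{supp}\mu$. The generating function gives $K_i^{N-1}(t-1)=L_i(t)-L_{i-1}(t)$. Hence, for even $i$,
$$A'_{i-1}=\tfrac iNA_i+D[L_{i-1}]/M,\qquad A'_i=(1-\tfrac iN)A_i-D[L_{i-1}]/M.$$
Nonnegativity forces the stated equations. Conversely, adding a small multiple of such a $D$ to $\nu^\circ$ preserves every constraint and the objective value. ∎

Similarly, $K_i(t)=K_i^{N-1}(t-1)+K_{i-1}^{N-1}(t-1)$. So an optimal certificate $f$ gives the dual optimum $t'\mapsto f(t'+1)$ of the $(N-1,d-1)$ program, and distinct certificates give distinct dual optima.

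## 4. The support of an optimum

From now on $e\ge1$ is fixed and $N$ is large. The even program has parameters $(N,2e+2)$. Its equality constraints say that
$$\mu[g]=\Lambda(g):=M\,\mathbb Eg-\tfrac12\big(g(\sqrt N)+g(-\sqrt N)\big)\tag{3}$$
for all polynomials $g(x)$ of degree at most $2e$. If $M\asymp N^e$, then $\Lambda/M=\gamma+O(\eta^2)$ in degrees below $2e$.

The *reduced program* keeps (3) and $\mu\geq 0$. Of the inequalities $A_i\ge0$, it keeps only those with $i=N-k$ and $k\le 2e$, namely
$$s_k:=H_k(\sqrt N)+\mu[\chi H_k]\ge0\qquad(0\le k\le2e,\ k\equiv N\bmod2).$$
Its certificates have the form $f=P-\chi Q$. Here $P$ is an even polynomial of degree at most $2e$ with $\mathbb EP=1$, and $Q=\sum q_kH_k$, summed over the same $k$, with $q_k\ge0$. By (3),
$$M=f(N)+\mu[f]+\sum_kq_ks_k.\tag{4}$$
Symmetrizing a measure preserves (3) and all $s_k$, so we may ignore symmetry when constructing feasible measures.

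A *bracket* is a subset of $X$ consisting of two distinct points $\xi_b-\alpha_b$ and $\xi_b+\beta_b$ for each $b$, where $0\le\alpha_b,\beta_b\le5$.

**Lemma 4.1.** *Let $S_+,S_-$ be brackets and $0\le\theta\le1$. Let $\sigma$ be a linear functional on polynomials of degree below $2e$, with $|\sigma(H_k)|\le\theta\eta N^e$. There are measures $\mu^\pm$ on $S_\pm$ such that:*

1. *$\mu^++\mu^-$ satisfies (3), with $M=(1+O(\eta^2))N^e/e!$.*
2. *$\mu^+-\mu^-$ agrees with $\sigma$ in degrees below $2e$.*
3. *In each bracket, the weights at $\xi_b-\alpha_b$ and $\xi_b+\beta_b$ are*
$$\frac M2\Big(\frac{w_b\beta_b}{\alpha_b+\beta_b}+O(\theta+\eta)\Big)\quad\text{and}\quad\frac M2\Big(\frac{w_b\alpha_b}{\alpha_b+\beta_b}+O(\theta+\eta)\Big).$$

*Proof.* For any $M$, interpolation gives unique measures $\mu^\pm$ on $S_\pm$ that agree with $(\Lambda\pm\sigma)/2$ in degrees below $2e$. Let $R_\pm(x)$ be the monic polynomial of degree $2e$ vanishing on $S_\pm$. Since $(\mu^++\mu^-)[R_+]=\mu^-[R_+-R_-]$, the remaining condition in (3) is
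$$\Lambda(R_++R_-)+\sigma(R_+-R_-)=0.$$
We have $R_\pm=p^2+pr_\pm+O(\eta^2)$, where $r_\pm=O(\eta)$ and $\deg r_\pm<e$. Thus $\mathbb ER_\pm=e!+O(\eta^2)$, and the condition reads
$$M\big(2\,e!+O(\eta^2)\big)=2N^e+O(N^{e-1}).$$
This determines $M$ as claimed.

The Lagrange polynomial of the point $\xi_b-\alpha_b$ has coefficients $O(1/\eta)$. Its value is $\beta_b/(\alpha_b+\beta_b)+O(\eta)$ at $x_b$, and $O(\eta)$ at the other zeros of $p$. Applying $(\Lambda\pm\sigma)/2$ and Lemma 2.2(1) gives the first weight. The second is obtained in the same way. ∎

**Theorem 4.2.** *For fixed $e\ge1$ and all sufficiently large $N$, the following hold.*

1. *The even and reduced programs have the same optima.*
2. *The $(N,2e+2)$ and $(N-1,2e+1)$ programs have value*
$$\big(1+O(1/N)\big)\,2^{N-1}\Big/\sum_{i\le e}\binom{N-1}i.$$
3. *The support of an optimal $\mu$ is a union of clusters, one within $O(1)$ of each $\xi_b$. A cluster has at most two points of each color, and two of its points of the same color differ by $4$.*
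4. *If $e$ is odd and $N$ is even, the cluster at $\xi_0=0$ is contained in $\{0,\pm2\}$.*

*Proof.* We first work in the reduced program. The certificate $p^2/\mathbb E(p^2)$ shows that its value is at least $(1+O(\eta^2))N^e/e!$.

Choose brackets $S_\pm$ of color $\pm1$ with all $\alpha_b,\beta_b\ge1$. Apply Lemma 4.1 with $\sigma(H_k)=\theta\eta N^e$ for a small fixed $\theta>0$. The resulting measure $\mu=\mu^++\mu^-$ has all its weights positive and of order $N^e$, and it has $s_k\ge\theta\eta N^e$ for $k<2e$. If $N$ is even, then also
$$s_{2e}=H_{2e}(\sqrt N)+\mu[\chi p^2]+\sigma(H_{2e}-p^2)=(1+o(1))N^e.$$
So $\mu$ is feasible, and the reduced value is $(1+O(\eta^2))N^e/e!$.

Insert this $\mu$ and an optimal certificate $f=P-\chi Q$ into (4). We obtain $\mu[f]+\sum q_ks_k=O(N^{e-1})$. All terms are nonnegative, so $Q=O(\eta)$, and the values of $P-Q$ on $S_+$ are $O(\eta^2)$. By interpolation, $P-Q=\lambda R_++O(\eta)$ for some $\lambda$. Taking means gives $\lambda=1/e!+O(\eta)$. Hence
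$$P\pm Q=p^2/e!+O(\eta).$$

Both polynomials $P\pm Q$ are therefore strictly convex on small fixed neighborhoods of the $x_b$, and positive outside these neighborhoods. Their local minima lie within $O(\eta)$ of the $x_b$, that is, within $O(1)$ of the $\xi_b$ in the variable $t$. Each is nonnegative on one color class, which is a progression of step $4$. On that class it can vanish only at the points adjacent to a minimum. An optimal measure is supported on the zeros of $f$, so (3) of the theorem follows. For even $N$ the polynomials $P\pm Q$ are even, which gives (4) of the theorem.

It remains to check the omitted constraints. For $t=N-2j=O(\sqrt N)$, orthogonality gives
$$K_i(t)^2\le\binom Ni2^N\Big/\binom Nj=O(\sqrt N)\binom Ni.$$
For $2e<i<N-2e$ we have $\binom Ni\ge\binom N{2e+1}$. So every reduced optimum satisfies
$$|\mu[K_i]|\Big/\binom Ni=O\big(N^{e+1/4}N^{-e-1/2}\big)=o(1),$$
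and (2) is positive for these $i$. This proves the first two assertions. ∎

**Lemma 4.3.** *For large $N$ and any optimal $\mu$, the following hold.*

1. *Every cluster is nonempty.*
2. *If the cluster at $\xi_b$ is a single point, that point is within $O(\eta)$ of $\xi_b$.*
3. *If $N$ is odd or $A_N=0$, every cluster contains both colors.*

*Proof.* Applying (3) to $g_b$ shows that the cluster at $\xi_b$ has mass $(w_b+o(1))M$. This proves the first assertion.

Applying (3) to $pg_b$ gives $\mu[pg_b]=O(\eta^2M)$. This polynomial has a simple zero at $x_b$ and double zeros at the other zeros of $p$. The other clusters thus contribute $O(\eta^2M)$, and the second assertion follows.

For the third, put $\lambda_k=\mu[\chi h_k]/M$ for $k<2e$. Symmetry gives $\lambda_k=0$ if $k\not\equiv N\pmod2$. Otherwise $s_k\ge0$ gives $\lambda_k\ge-o(1)$. For $1\le k<2e$, Lemma 2.2(2) expresses $ph_{|k-e|}$ as a nonnegative combination of $h_1,\dots,h_{2e-1}$ in which $h_k$ occurs. As $\mu[\chi ph_{|k-e|}]=o(M)$, we get $\lambda_k=o(1)$. The hypothesis gives $\lambda_0=o(1)$ as well. Hence $\mu[\chi g_b]=o(M)$, so each color carries asymptotically half the mass of each cluster. ∎

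## 5. Uniqueness of optima

**Theorem 5.1.** *Fix $d\ge3$. If $d\not\equiv1\pmod8$, the $(n,d)$ program has a unique optimum for almost all even $n$. If $d\not\equiv1,2,5\pmod8$, it has a unique optimum for almost all odd $n$.*

We will show that multiple optima force a polynomial relation between $N$ and the positions of the clusters. We begin by showing that such relations rarely hold.

### 5.1. Independence of the Hermite zeros

**Lemma 5.2.** *The numbers $x_1,\dots,x_m$ are linearly independent over $\mathbb Q$.*

*Proof.* This is trivial for $e\le3$. For $e=4$ it follows from $x_2^2/x_1^2=5+2\sqrt6$.

Let $e\ge5$, and let $q$ be an odd prime with $e/2<q\le e$. In
$$p=\sum_k(-1)^k\frac{e!}{2^kk!(e-2k)!}\,x^{e-2k},$$
the displayed coefficients have $q$-adic valuation $1$ in degrees below $q$, and valuation $0$ in the other degrees. Remove the factor $x$ if $e$ is odd. Over $\mathbb Z_q$, what remains is an Eisenstein polynomial of degree $2l$ times a polynomial whose roots are units. Here $2l=q+1$ for even $e$, and $2l=q-1$ for odd $e$.

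Modulo $q$, the unit roots have multiplicity less than $q$, and the equation $p''=xp'-ep$ then shows that they are simple. So the inertia group fixes them. The Eisenstein factor is tamely ramified, so inertia acts on its roots through a $2l$-cycle. This cycle commutes with negation, so its $l$-th power negates all $2l$ roots. Thus some automorphism negates exactly $l$ of $x_1,\dots,x_m$ and fixes the others.

If $e\ne6$, Bertrand's postulate lets us arrange $0<l<m$: take $m<q<2m$ for odd $e$, and $m<q<2m-2$ for even $e\geq 8$. The numbers $x_b^2/2$ are the zeros of the Laguerre polynomial $L_m^{(\pm1/2)}$. Its Galois group is $S_m$ for every $m$, by a theorem of Laishram [7] extending work of Schur. By conjugation, any $l$ of the positive zeros can therefore be negated while the rest are fixed.

A shortest nontrivial rational relation has at least two terms. Apply an automorphism that negates one of them and fixes another, and add the result to the original relation. This gives a shorter nontrivial relation, a contradiction.

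For $e=6$, take $q=5$. The $6$-cycle acts as $x\mapsto x'\mapsto x''\mapsto-x$, so the relations form an ideal of $\mathbb Q[z]/(z^3+1)$. A nonzero ideal gives $x+x'=0$ or $x-x'+x''=0$. The first is false. The second implies $(\sum_{b>0}x_b^2)^2=4\sum_{0<b<b'}x_b^2x_{b'}^2$, which fails for $h_6=x^6-15x^4+45x^2-15$. ∎

By Fejér's theorem, $\alpha\sqrt N$ is equidistributed modulo $1$ along any arithmetic progression when $\alpha\ne0$ [6, Ch. 1]. Lemma 5.2 and Weyl's criterion therefore give the following.

**Corollary 5.3.** *As $N$ runs through any residue class modulo $4$, the vector $(\xi_1,\dots,\xi_m)$ is equidistributed in $(\mathbb R/4\mathbb Z)^m$.*

**Lemma 5.4.** *Fix a nonzero real polynomial $\Phi(N,t_1,\dots,t_m)$ and a constant $C$. For almost all $N$, it is nonzero at every integer point with $|t_b-\xi_b|\le C$ for all $b$.*

*Proof.* Write $t_b=\xi_b+k_b-\theta_b$, where $\theta_b$ is the fractional part of $\xi_b$. There are finitely many choices for the integers $k_b$. For each choice, $\Phi(z^2,(x_bz+k_b-\theta_b)_b)$ is a nonzero polynomial in $z$ and $\theta$. Let $\Psi(\theta)$ be its leading coefficient in $z$. Vanishing at $z=\sqrt N$ forces $\Psi(\theta)=O(\eta)$. The zero set of $\Psi$ has measure zero, so Corollary 5.3 completes the proof. ∎

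### 5.2. A determinant

By Lemma 4.3 and Corollary 5.3, we may discard a set of $N$ of density zero and assume that, for every optimum, each cluster at a nonzero $\xi_b$ has at least two points.

Let $\mu$ be optimal and let $\varepsilon\in\{0,1\}$. Define $\varepsilon'\in\{0,1\}$ by $\varepsilon'\equiv N+\varepsilon\pmod2$, and put
$$T^\varepsilon=\{t\in\operatorname{supp}\mu:t\ge\varepsilon\},\qquad a=e+1-\varepsilon,\qquad a'=|T^\varepsilon|-a.$$
Split $T^\varepsilon$ into clusters $T_0,\dots,T_m$ of sizes $\ell_0,\dots,\ell_m$. Then $2\le\ell_b\le4$ for $b\ge1$, and $\ell_0\le2$. Also $\ell_0=0$ if $e$ is even, while $\ell_0\ge1$ if $e$ is odd and $\varepsilon=0$.

For $b\ge1$, let $t_b=\min T_b$. The *pattern* of $T^\varepsilon$ records $N\bmod4$, the set $T_0$, and the colors and offsets $z=t-t_b$ of the points in each other cluster. There are finitely many patterns. Keeping the pattern fixed, we regard $t_1,\dots,t_m$ as indeterminates. For $a'\ge1$, let $\Delta(t_1,\dots,t_m)$ be the determinant of the functions
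$$t^{\varepsilon+2i}\quad(0\le i<a),\qquad\chi t^{\varepsilon'+2i}\quad(0\le i<a')$$
evaluated on $T^\varepsilon$.

**Lemma 5.5.** *The polynomial $\Delta$ is nonzero, except possibly when $\varepsilon=0$, $N$ is odd and $4\mid e$.*

*Proof.* Put $\zeta=\varepsilon-\varepsilon'$, $y_b=t_b^2$ and $t_0=y_0=0$.

*Clusters of one color.* Suppose some $T_b$ with $b\ge1$ has only one color. Then $\ell_b=2$, and Lemma 4.3 gives $\zeta=0$. Moreover,
$$a-a'=\sum_{b'\ge1}(4-\ell_{b'})+2(a-2m)-\ell_0\ge2.$$
Expand $\Delta$ along the two columns of $T_b$, and put $k=\varepsilon+2a-2$. The minor on the rows $t^{k-2},t^k$ has degree $2k-3$ in $t_b$. Every other minor has degree at most $2k-4$. So it suffices to treat the determinant with $T_b$ deleted and $a$ lowered by $2$, which leaves $a-2m$ unchanged. We may thus assume that each $T_b$ with $b\ge1$ has both colors. No deletion occurs when $N$ is odd.

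*The leading terms.* Laplace expansion along the two groups of rows writes $\Delta$ as a sum of products of two Vandermonde determinants in $t^2$, with factors $t^\varepsilon$ and $\chi t^{\varepsilon'}$. Collect the terms that assign $u_b$ points of $T_b$ to the first group and $v_b=\ell_b-u_b$ to the second. Put $\delta_b=u_b-v_b$. Up to a nonzero constant, their sum is $\big(\prod_b\kappa_b\big)F_\delta$ plus terms of degree less than $\deg F_\delta$, where
$$F_\delta=\prod_{b\ge1}t_b^{\binom{u_b}2+\binom{v_b}2+\varepsilon u_b+\varepsilon'v_b}\prod_{0\le b<b'}(y_{b'}-y_b)^{u_bu_{b'}+v_bv_{b'}}.$$
For $b\ge1$, the number $\kappa_b$ is the determinant of $z^i$ $(i<u_b)$ and $\chi z^i$ $(i<v_b)$ on the offsets of $T_b$. The number $\kappa_0$ is the determinant of $t^{\varepsilon+2i}$ $(i<u_0)$ and $\chi t^{\varepsilon'+2i}$ $(i<v_0)$ on $T_0$.

Since $\sum_b\delta_b=a-a'$ is fixed,
$$\deg F_\delta=\text{constant}-\tfrac14\sum_{b\ge1}\delta_b^2-\tfrac12(\delta_0^2+\zeta\delta_0).$$
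Start from $u=0$ and take $a$ steps, each raising one $u_b$ by $1$. Give a step the cost $\delta_b+1$ if $b\ge1$, and $2\delta_0+2+\zeta$ if $b=0$. Costs increase within each cluster. So $\deg F_\delta$ is largest exactly when we take $a$ cheapest steps.

Taking all steps of cost at most zero gives an assignment $\delta^0$. It has $u_b=\lceil\ell_b/2\rceil$ for $b\ge1$. It has $u_0=1$ if $\ell_0=2$, or if $\ell_0=1$ and $\zeta\le0$, and otherwise it has $u_0=0$. Let $n_\ell$ count the $b\ge1$ with $\ell_b=\ell$. The number of steps still to take is
$$r=n_2+(a-2m)-u_0\in\{n_2,n_2+1\}.$$
Put $\lambda=1+\zeta+2\delta^0_0\ge0$. We have $\lambda=0$ exactly when
$$\zeta=-1\text{ and }\ell_0\text{ is even},\qquad\text{or}\qquad\zeta=1\text{ and }\ell_0=1,\tag{5}$$
and in both situations $r=n_2+1$. Let $C$ be the set of clusters whose next step costs $1$. It consists of the $b\ge1$ with $\ell_b$ even, together with $b=0$ if $\lambda=0$ and $\ell_0>0$.

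*The constants $\kappa_b$.* For $b\ge1$, the two cases below use only $v_b=0$ and $(u_b,v_b)=(1,1),(2,2),(2,1),(3,1)$. When $v_b=0$, the number $\kappa_b$ is a Vandermonde determinant. For $(1,1)$ and $(2,2)$, it factors into Vandermonde determinants on the two colors. For $(2,1)$ and $(3,1)$, vanishing would make $\chi$ agree on the cluster with a linear or a quadratic polynomial, respectively. A linear polynomial with two equal values is constant, and a nonconstant quadratic cannot be symmetric about the distinct midpoints of the two pairs. So $\kappa_b\ne0$.

For $b=0$, the only case that is not immediate is $(1,1)$. If $N$ is even, then $T_0=\{0,2\}$, and these points have opposite colors. If $N$ is odd, then $\chi(t)t$ takes distinct values on $T_0$. In both cases $\kappa_0\ne0$.

It remains to show that the terms of largest degree do not cancel.

*Case 1: $r\le|C|$.* These terms correspond to the $r$-element subsets $I\subseteq C$, and
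$$F_\delta/F_{\delta^0}=\pm\prod_{b\in I}\omega(t_b)\prod_{\substack{b<b'\\b,b'\in I}}(y_b-y_{b'})^2,\qquad\omega(t)=t^\lambda\prod_{\ell_{b'}=3}(t^2-y_{b'}).$$
If $0\in C$, then $\lambda=0$ and these expressions depend only on differences of the $y_b$. So in testing their linear independence we may also treat $y_0$ as a variable.

Suppose $\omega$ is nonconstant or $r\ge2$. Then the expression for $I$ contains a monomial involving every variable indexed by $I$. For nonconstant $\omega$, this is visible in the part of top degree in those variables. For $\omega=1$, the monomial $\prod_{b\in I}y_b^{r-1}$ has coefficient $\pm r!$. The expression for any other subset omits one of these variables. So the expressions are linearly independent, and $\Delta\ne0$. If $r=0$, there is only one term.

This leaves $\omega=1$ and $r=1$. Then (5) holds, $N$ is odd, and $\ell_b=4$ for all $b\ge1$. Put $\tau=\chi(t)t$ and $k=|T^\varepsilon|$, so that $k=2e-\varepsilon$. Multiply the columns by $\chi$ if $\varepsilon=1$. The rows are now $1,\tau,\dots,\tau^{k-2},\tau^k$. At the actual support, $\Delta$ is therefore a nonzero Vandermonde determinant times
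$$\sum_{t\in T^\varepsilon}\chi(t)t.\tag{6}$$
Every term is congruent to $N$ modulo $4$. If $e$ is odd, then $4\nmid k$, so (6) is nonzero. If $e$ is even, then $\varepsilon=0$ and each of the $m$ clusters contributes $4$ modulo $8$. So (6) is nonzero unless $4\mid e$.

*Case 2: $r>|C|$.* Now $|C|=n_2$, $n_4=0$ and $r=n_2+1$. Since $a'\ge1$, we have $n_3\ge1$. We take all steps in $C$, reaching an assignment $\delta^1$ with $\delta^1_b\in\{1,2\}$ for $b\ge1$. We then take one step of cost $2$. It lies in a cluster of size $3$, or in $T_0$ if $\zeta=0$ and $\ell_0=2$. Up to sign, it multiplies $F_{\delta^1}$ by
$$t_b^{\lambda+1}\prod_{b'\ge1,\ b'\ne b}(y_b-y_{b'})^{\delta^1_{b'}}\quad(b\ge1),\qquad\text{or by}\qquad\prod_{b'\ge1}y_{b'}^{\delta^1_{b'}}\quad(b=0).$$
Fix $b$ with $\ell_b=3$. If $m\ge2$, its multiplier has degree at least $3$ in $t_b$, while all the other multipliers have degree $2$ in $t_b$. Hence $\Delta\ne0$.

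If $m=1$, there is just one term unless $N$ is even and $T_0=\{0,2\}$. In that situation $(a,a')=(4,1)$, and $\Delta$ is a Vandermonde determinant times
$$\sum_t\chi(t)\Big/\prod_{t'\ne t}(t^2-t'^2).$$
As $t_1\to\infty$, the contribution of $T_0$ is asymptotic to $\pm1/(2y_1^3)$. That of $T_1$ is asymptotic to $\pm1/(2d_1d_2y_1^3)$, where $d_1,d_2\ge2$ are the distances from its point of minority color to its other two points. These contributions cannot cancel. ∎

**Proposition 5.6.** *Exclude the case where $\varepsilon=0$, $N$ is odd and $4\mid e$. For almost all $N$, the following holds for every optimum $\mu$. If $Y\subseteq\{0,\dots,2e\}$ consists of integers of parity $\varepsilon'$ and $a+|Y|\ge|T^\varepsilon|$, then*
$$t^{\varepsilon+2i}\quad(0\le i<a),\qquad\chi K_k^{N-2\varepsilon}\quad(k\in Y)$$
*span all functions on $T^\varepsilon$.*

*Proof.* If $a'\le0$, the first group suffices. Otherwise, shrink $Y$ to size $a'$. For a fixed pattern, the determinant of these functions is a polynomial $\Phi(N,t_1,\dots,t_m)$.

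The coefficient of $x^{\varepsilon'+2i}$ in $h_{\varepsilon'+2j}$ is $j(j-1)\cdots(j-i+1)$ times a nonzero factor depending on $i$ and a nonzero factor depending on $j$. So the coefficients with $i<a'$ of the $h_k$, $k\in Y$, form an invertible matrix. As $N\to\infty$, the span of the $K_k^{N-2\varepsilon}$ therefore has a basis of the form $x^{\varepsilon'+2i}$ plus higher powers of $x$ with bounded coefficients, for $i<a'$. After rescaling, this basis tends to $t^{\varepsilon'+2i}$ for fixed $t$.

Lemma 5.5 now shows that $\Phi\ne0$. Apply Lemma 5.4 to each of the finitely many patterns and sets $Y$. ∎

### 5.3. Proof of uniqueness

*Proof of Theorem 5.1.* Assume that $N$ is even or $4\nmid e$, and that Proposition 5.6 applies to $N$. For an optimum $\mu$, let $Z=\{k:s_k=0\}$.

Suppose the reduced program has multiple optima. Choose $\mu$ in the relative interior of an edge of the optimal face, and let $D$ be the direction of that edge. The $e+|Z|$ homogeneous equations
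$$D[K_2]=D[K_4]=\dots=D[K_{2e}]=0,\qquad D[\chi K_k]=0\quad(k\in Z)\tag{7}$$
have a one-dimensional space of symmetric solutions on $\operatorname{supp}\mu$. Hence $|T^0|\le e+1+|Z|$. Also $D[1]=0$, because the objective is constant on the edge. Proposition 5.6 with $\varepsilon=0$ gives $D=0$, a contradiction. By Theorems 3.1 and 4.2, the $(N,2e+2)$ program has a unique optimum.

This optimum is a vertex, so $|T^0|\le e+|Z|$. Put $Y=\{k-1:k\in Z,\ k>0\}$. Then $|T^1|\le e+|Y|$, unless $0\in Z$ and $0\notin T^0$. The condition $0\in Z$ means that $N$ is even and $A_N=0$. If $e$ is odd, it forces $0\in T^0$, by Theorem 4.2(4) and Lemma 4.3(3). So $|T^1|\le e+|Y|$ whenever $N$ or $e$ is odd.

A measure $D$ as in Lemma 3.2 annihilates $L_1,L_3,\dots,L_{2e-1}$, and it annihilates $\chi L_k$ for $k\in Y$. If $N$ or $e$ is odd, Proposition 5.6 with $\varepsilon=1$ gives $D=0$. The $(N-1,2e+1)$ optimum is then unique.

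We have excluded only two situations: $N$ odd with $4\mid e$, for both programs, and $N$ and $e$ both even, for the program of odd distance. These are exactly the cases excluded in the theorem. ∎

## 6. Non-uniqueness of optima

We now show that every exception in Theorem 5.1 is necessary.

**Theorem 6.1.** *Fix $d\ge3$. If $d\equiv1\pmod8$, the even $n$ for which the $(n,d)$ program has multiple optima have positive lower density. If $d\equiv1,2,5\pmod8$, the odd $n$ with multiple optima have positive lower density.*

### 6.1. Two positivity lemmas

Our certificates will be feasible because of the following inequalities.

**Lemma 6.2.** *Let $G=\sum_b\operatorname{sgn}(x_b)g_b$. Then $\gamma(pGh_k)>0$ for even $k$ with $2\le k\le2e-2$.*

*Proof.* The polynomial $G$ has degree below $e$, and $G(x_b)=\operatorname{sgn}(x_b)p'(x_b)$. The Christoffel–Darboux formula gives
$$\frac{p'(x_b)}{x_b-\mathrm iz}=-e!\sum_{r<e}\frac{h_r(x_b)h_r(\mathrm iz)}{r!\,h_e(\mathrm iz)}.$$
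Write $h_r(\mathrm iz)=\mathrm i^r\phi_r(z)$. Then $\phi_r=z\phi_{r-1}+(r-1)\phi_{r-2}$, and $\phi_r>0$ for $z>0$. Using $\operatorname{sgn}x=\frac2\pi\int_0^\infty\operatorname{Re}\,(x-\mathrm iz)^{-1}dz$, we obtain
$$G=G_{e-2}h_{e-2}-G_{e-4}h_{e-4}+\cdots,\qquad G_r=\frac{2\,e!}{\pi\,r!}\int_0^\infty\frac{\phi_r}{\phi_e}\,dz.$$
The recurrence gives $0<G_{r-2}<rG_r$. When $\gamma(ph_rh_k)\ne0$ and $r\geq 2$, Lemma 2.2(2) gives
$$\frac{\gamma(ph_{r-2}h_k)}{\gamma(ph_rh_k)}=\frac{UV}{r(r-1)(V+e-r+1)}.\tag{8}$$
This is at most $1/r$, since $U+V=r$. If $\gamma(ph_rh_k)=0$, all later terms vanish too. Thus $\gamma(pGh_k)$ is an alternating sum whose first term is positive and whose nonzero terms strictly decrease in magnitude. ∎

**Lemma 6.3.** *Suppose $4\mid e$. Let $c_b=-1$ for $|b|\le m/2$ and $c_b=1$ otherwise, and let $G=\sum_bc_bg_b$. Then $\gamma(pGh_k)>0$ for odd $k$ with $3\le k\le2e-3$.*

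*Proof.* Let $\langle\cdot\rangle$ be the average over all zeros of $p$. Let $\langle\cdot\rangle_{\rm in}$ be the average over the *inner* zeros, those with $|b|\le m/2$. Put $I_k(x_b)=\gamma(pg_bh_k)$. For odd $k$ this is an even function of $x_b$, and we must show that
$$\langle cI_k\rangle=\langle I_k\rangle-\langle I_k\rangle_{\rm in}>0.$$

The coefficients of $p$ give $\langle x^2\rangle=e-1$. By Sturm comparison, the gaps between consecutive zeros increase away from the origin [14, §6.31]. Hence $x_b/(2b-1)$ is nondecreasing for $b\ge1$. Let $\rho$ be its value at $b=m/2$. Then
$$\sum_{1\le b\le m/2}x_b^2\le\frac{\rho^2m(m^2-1)}6,\qquad\sum_{b>m/2}x_b^2\ge\frac{\rho^2m(7m^2-1)}6.$$
The two sums add up to $m(e-1)$, so
$$\langle x^2\rangle_{\rm in}\le(e-1)/4,\qquad x_{m/2}^2\le e-1.\tag{9}$$

*The range $5\le k\le e/2+1$.* Put $J_k=\gamma(p^2h_k)$, which vanishes for odd $k$. We have $I_0=0$ and $I_1=J_0$. The identity $xg_b=p+x_bg_b$ and Lemma 2.2(2) give
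$$I_{k+1}=J_k+xI_k-kI_{k-1},\qquad\frac{J_{2j+2}}{J_{2j}}=\frac{2(2j+1)(e-j)}{j+1}.$$
The last ratio is at least $2e$ for $j\le e/4$. We claim that at a positive inner zero $x$, for $0\le j\le e/4$,
$$0\le I_{2j}\le xI_{2j-1},\qquad\tfrac12J_{2j}\le I_{2j+1}\le(1+x^2/e)J_{2j},$$
where $I_{-1}=0$. This holds for $j=0$. If it holds up to some $j<e/4$, then (9) gives $I_{2j-1}\le J_{2j}/e$ and $I_{2j+1}\le J_{2j+2}/e$. Consequently
$$xI_{2j+1}\ge I_{2j+2}\ge xJ_{2j}\Big(\frac12-\frac{2j+1}e\Big)\ge0,\qquad\frac12\le1-\frac{2j+2}e\le\frac{I_{2j+3}}{J_{2j+2}}\le1+\frac{x^2}e.$$
This proves the claim.

Now let $k=2j+1$ with $2\le j\le e/4$. The claim and (9) give $\langle I_k\rangle_{\rm in}<\frac54J_{2j}$. Since $\sum_bg_b=p'$,
$$\langle I_k\rangle=\frac{\gamma((p^2)'h_k)}{2e}=\frac{J_{2j+2}}{2e}=\frac{2j+1}{j+1}\Big(1-\frac je\Big)J_{2j}\ge\frac54J_{2j},$$
as required.

*The range $k=3$ or $k\ge e/2$.* Put $\hat h_r=h_r/\sqrt{r!}$ and $\pi_r=\hat h_r/\hat h_{e-1}$. Since $w_b=1/(e\,\hat h_{e-1}(x_b)^2)$, Lemma 2.2(1) shows that $\pi_0,\dots,\pi_{e-1}$ are orthonormal for $\langle\cdot\rangle$. It also gives $g_b=\sqrt{(e-1)!}\sum_{r<e}\pi_r(x_b)\hat h_r$. Thus
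$$\langle cI_k\rangle=\sqrt{(e-1)!}\sum_{r<e,\ r\text{ odd}}W_r\hat c_r,\qquad W_r=\gamma(p\hat h_rh_k),\quad\hat c_r=\langle c\pi_r\rangle.$$
Here $\sum\hat c_r^2=1$ and $\hat c_{e-1}=0$. On the zeros of $p$, we have $\pi_{e-3}=(x^2-e+1)/\sqrt{(e-1)(e-2)}$. So (9) gives $\hat c_{e-3}>3/4$. Also $W_{e-3}>0$.

We claim that $W_{r-2}\le\frac34W_r$ for $r\le e-3$. The left side vanishes unless $U,V\ge1$, which covers $k=3$. Otherwise put $l=e-r$. The assumption $k\ge e/2$ gives $U\le3V+l$, and (8) yields
$$\frac{W_{r-2}}{W_r}\le\frac U{U+V-1}\cdot\frac V{V+l+1}\le\frac{3V+l+1}{4V+l}\cdot\frac V{V+l+1}\le\frac34.$$
By Cauchy–Schwarz, the terms with $r\le e-5$ contribute at most $\sqrt{9/7}\sqrt{7/16}\,W_{e-3}=\frac34W_{e-3}$ in absolute value. The term $r=e-3$ is larger, so the sum is positive. ∎

### 6.2. Non-uniqueness of the primal optimum

*Proof of Theorem 6.1.* We treat two settings together.

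- In the first, $e$ and $N$ are even, and $c_b=\operatorname{sgn}(x_b)$.
- In the second, $4\mid e$, $N$ is odd, and $c_b$ is as in Lemma 6.3.

Let $k_0\in\{0,1\}$ be the parity of $N$. By Corollary 5.3, for a set of such $N$ of positive density there are integers $u_1,\dots,u_m$ with
$$u_b\equiv N+c_b\pmod4,\qquad\tfrac13\le c_b(\xi_b-u_b)\le\tfrac23.\tag{10}$$
Put $u_{-b}=-u_b$. The sets
$$S_\pm=\bigcup_b\{u_b\pm c_b-2,\ u_b\pm c_b+2\}$$
are brackets of color $\pm1$, with all $\alpha_b,\beta_b\ge1/3$. Negation preserves each of them when $N$ is even, and exchanges them when $N$ is odd.

With $v_b=\eta u_b$, the corresponding monic polynomials are
$$R_\pm=\prod_b\big((x-v_b\mp c_b\eta)^2-4\eta^2\big).$$
Let $P=(R_-+R_+)/2$ and $Q=(R_--R_+)/2=\sum q_kH_k$. Then $P$ is even and $Q$ has the parity of $N$. The function $P-\chi Q$ equals $R_\pm$ on the points of color $\pm1$. So it is nonnegative on $X$ and vanishes on $S_+\cup S_-$.

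We check the signs of the $q_k$. Both $R_\pm$ are monic, and $\sum_bv_b=\sum_bc_b=0$. Hence $q_{2e}=q_{2e-1}=0$. With $\tilde p=\prod_b(x-v_b)$, we have
$$Q=2\eta\sum_bc_b\frac{\tilde p^{\,2}}{x-v_b}+O(\eta^3)=2\eta\,pG+O(\eta^2).$$
Lemmas 6.2 and 6.3 show that $q_k$ is positive and of order $\eta$ for $k_0<k\le2e-2$ with $k\equiv N\pmod 2$.

The coefficient $q_{k_0}$ is decided at the next order. We have $\tilde p=p+\sum_b(x_b-v_b)g_b+O(\eta^2)$. The polynomial $p$ is orthogonal to all polynomials of lower degree, and the $g_b$ are mutually orthogonal by Lemma 2.2(1). Therefore
$$\gamma\big(\tilde p^{\,2}/(x-v_b)\big)=(x_b-v_b)\gamma(g_b^2)+O(\eta^2).$$
When $k_0=1$, we also write $x=(x-v_b)+v_b$ and use $\sum_bc_b=0$. In both settings we obtain
$$q_{k_0}=4\eta^2\sum_{b\ge1}c_b(\xi_b-u_b)\,x_b^{k_0}\,\gamma(g_b^2)+O(\eta^3),\tag{11}$$
which is positive by (10). So $f=(P-\chi Q)/\mathbb EP$ is a certificate.

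Apply Lemma 4.1 with $\sigma(H_k)=-H_k(\sqrt N)$ for $k\le2e-2$ and $\sigma(H_{2e-1})=0$. We may take $\theta=O(\eta)$. After symmetrizing, we obtain a nonnegative measure $\mu$ whose support is exactly $S_+\cup S_-$. It has $s_k=0$ for $k\le2e-2$. The remaining slack is positive: for odd $N$ it is $H_{2e-1}(\sqrt N)$, and for even $N$ it is $(1+o(1))N^e$, as in the proof of Theorem 4.2. By (4), $\mu$ and $f$ are optimal. The support of $\mu$ has $2e$ positive points.

If $N$ is odd, then $Z=\{1,3,\dots,2e-3\}$. So (7) consists of $2e-1$ equations in $2e$ unknowns, and it has a nonzero symmetric solution $D$. Small perturbations of $\mu$ in the direction $D$ are feasible, and by (4) they remain optimal. Thus the $(N,2e+2)$ program has multiple optima. Their punctures are distinct optima of the $(N-1,2e+1)$ program. This handles $d\equiv2\pmod8$ with $n$ odd, and $d\equiv1\pmod8$ with $n$ even.

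If $N$ is even, then $Z=\{0,2,\dots,2e-2\}$. By the proof of Theorem 4.2, the even $i$ with $A_i=0$ are $2,4,\dots,2e$ and the $N-k$ with $k\in Z$. The equation for $i=N$ in Lemma 3.2 is vacuous, because $L_{N-1}=0$. Again there are $2e-1$ equations in $2e$ unknowns, so the $(N-1,2e+1)$ program has multiple optima. This handles $d\equiv1\pmod4$ with $n$ odd. ∎

**Remark 6.4.** The two failures have different sources. For $d\equiv1\pmod4$ and odd $n$, the vanishing of $A_N$ constrains the extension but imposes no equation on $D$ in Lemma 3.2. For $d\equiv2\pmod8$, the contributions of the $e/2$ positive clusters to (6) can cancel. This requires $e/2$ to be even, which accounts for the modulus $8$.

### 6.3. Non-uniqueness of the dual optimum

**Theorem 6.5.** *For each fixed odd $d\ge3$, the lengths $n$ for which the dual of the $(n,d)$ program has multiple optima have positive lower density.*

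*Proof.* Let $d=2e+1$, $N\equiv0\pmod4$ and $c_b=\operatorname{sgn}(x_b)$. Repeat the preceding construction with the inequality in (10) replaced by $\frac13\le u_b-\xi_b\le\frac23$. If $e$ is odd, take the factor indexed by $b=0$ to be $x^2$ in $R_+$ and $x^2-4\eta^2$ in $R_-$. This adds $-2\eta^2g_0^2+O(\eta^3)$ to the formula for $Q$.

By Lemma 6.2, the coefficients $q_2,q_4,\dots,q_{2e-2}$ are still positive and of order $\eta$. By (11) and the added term, $q_0$ is now negative and of order $\eta^2$. Hence $\kappa=\mathbb ER_+/\mathbb ER_-$ satisfies $1<\kappa=1+O(\eta^2)$. Put
$$R^\theta=(1-\theta)\kappa R_-+\theta\,\mathbb ER_+.$$
For all sufficiently small $\theta\ge0$, the polynomial $R^\theta-R_+$ has mean zero and positive coefficients on $H_2,H_4,\dots,H_{2e}$. So the function $f_\theta$ that equals $R_+/\mathbb ER_+$ on color $1$ and $R^\theta/\mathbb ER_+$ on color $-1$ is a certificate.

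Apply Lemma 4.1 with $\sigma=0$ and both brackets equal to $S_+$, using the central pair $\{0,4\}$ if $e$ is odd. The weight at $4$ is then zero, because its Lagrange polynomial is odd. All other weights are positive. The resulting measure is supported on color $1$, so (3) gives $s_0=M$ and $s_k=0$ for $k>0$.

By (4), every $f_\theta$ is optimal. As noted at the end of Section 3, these certificates give distinct dual optima of the $(N-1,2e+1)$ program. ∎

Together with Theorem 3.1 and Li's result for $d=1$ [9, Theorem 3.6], this shows that $d=1$ is the only fixed distance at which the dual optimum is unique for almost all lengths.

Our proof of Theorem 5.1 does not rule out a sparse infinite set of lengths at which one of the determinants vanishes.

**Question 6.6.** For fixed $d\equiv0,3,4,6,7\pmod8$, can the $(n,d)$ program have multiple optima for infinitely many $n$?

## References

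[1] E. Bannai, On perfect codes in the Hamming scheme $H(n,q)$ with $q$ arbitrary, *J. Combin. Theory Ser. A* 23 (1977).

[2] M. R. Best and A. E. Brouwer, The triply shortened binary Hamming code is optimal, *Discrete Math.* 17 (1977).

[3] H. Cohn and Y. Zhao, Energy-minimizing error-correcting codes, *IEEE Trans. Inform. Theory* 60 (2014).

[4] P. Delsarte, Bounds for unrestricted codes, by linear programming, *Philips Res. Rep.* 27 (1972).

[5] A. J. Goldman and A. W. Tucker, Theory of linear programming, in *Linear Inequalities and Related Systems*, Princeton University Press, 1956.

[6] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, 1974.

[7] S. Laishram, On the Galois groups of generalized Laguerre polynomials, *Hardy–Ramanujan J.* 37 (2014).

[8] V. I. Levenshtein, Designs as maximum codes in polynomial metric spaces, *Acta Appl. Math.* 29 (1992).

[9] R. Li, Unique optima of the Delsarte linear program, arXiv:2204.06090.

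[10] X. Liu, Integer convolution kernels and strict improvements of the Delsarte linear programming bound for binary codes, arXiv:2612.34344.

[11] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, 1977.

[12] C. Roos and C. de Vroedt, Upper bounds for $A(n,4)$ and $A(n,6)$ derived from Delsarte's linear programming bound, *Discrete Math.* 40 (1982).

[13] A. Salmon, The rate of the Delsarte bound for binary codes and spheres, arXiv:2610.21263.

[14] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
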